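\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\spr}{spr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LOP}{\mathrm{LOP}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}

\title{Optimal self-concordant barriers for the \\ Lorentz positive and separable cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the cone of matrices that take the Lorentz cone in $\Rbb^{m+1}$ into the
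Lorentz cone in $\Rbb^{n+1}$, together with its dual, the Lorentz separable cone. For all
$n,m\ge 2$ we prove that the optimal barrier parameter of both cones is exactly
$\min(n,m)+2$, and we give an explicit conjugate pair of self-concordant barriers that
attain it. Evaluating either barrier requires only eigenvalue computations of order
$\min(n,m)+1$ and the solution of one scalar equation. Interior-point methods can
therefore treat these cones directly, without Hildebrand's semidefinite representation of
order $nm$. For the Shor relaxation of the two-trust-region subproblem strengthened by
the separable cone, the standard operation count falls from $O(n^{13}\log(1/\eps))$ to
$O(n^{6.5}\log(1/\eps))$.
\end{abstract}

\section{Introduction}

Let $L_{n+1}=\{(y_0;\bar y)\in\Rbb\times\Rbb^n : \norm{\bar y}\le y_0\}$ be the Lorentz
cone. The Lorentz positive and Lorentz separable cones of $(n+1)\times(m+1)$ matrices are
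\begin{align*}
\LOP(n+1,m+1) &= \{M : Mx\in L_{n+1}\ \forall x\in L_{m+1}\},\\
\SEP(n+1,m+1) &= \Big\{\textstyle\sum_k y^k(x^k)^T : y^k\in L_{n+1},\ x^k\in L_{m+1}\Big\}.
\end{align*}
These are proper cones, each the dual of the other, and the second is contained in the
first. Transposition exchanges $n$ and $m$, so we assume throughout that $n\ge m\ge 2$, and
we usually write just $\LOP$ and $\SEP$.

The two cones describe the interaction of two second-order cone constraints. The robust
counterpart of a second-order cone constraint under general ellipsoidal uncertainty is a
constraint in $\LOP$ \cite[Chapter 6]{BEN}. Dually, membership in $\SEP$ is the strongest
convex condition that holds for the outer product of two Lorentz vectors. Burer and
Anstreicher \cite{BA} use this fact to convexify bilinear optimization over two ellipsoids
and to strengthen the Shor relaxation of several nonconvex quadratic problems. The
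strengthened relaxation is not always exact, but it solves all 242 instances of the
two-trust-region subproblem (TTRS) in their test sets.

The obstacle to using these cones is their cost. Hildebrand \cite{H07,H11} proved that
they have semidefinite representations, but the smaller of his two linear matrix
inequalities (LMIs) has order $nm$ and uses $nm(n-1)(m-1)/4$ auxiliary variables. For TTRS
with $n=20$, the median solution time with the full representation exceeds 1000 seconds
in \cite{BA}. For this reason \cite{BA} also develops a separation oracle and a
constraint-generation scheme, the latter of which still carries a matrix of order $nm$.

An interior-point method does not need an LMI. It needs a computable self-concordant
barrier, and its iteration bound is proportional to the square root of the barrier
parameter \cite{NN}. In this paper we show that
\begin{equation}\label{eq:F}
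F(M)=\min_{\lam}\Big\{-\log\det\big(M^TJ_nM-\lam J_m\big)+\frac m2\log\lam
\ :\ \lam>0,\ M^TJ_nM-\lam J_m\succ0\Big\}
\end{equation}
is such a barrier for $\LOP$, where $J_k=\diag(1,-1,\ldots,-1)$ has order $k+1$. Its
parameter is $m+2$, whatever the larger dimension $n$, and no barrier for $\LOP$ or $\SEP$
has a smaller parameter.

The matrix in \eqref{eq:F} comes from the S-lemma characterization of $\LOP$; see
\cite{LS} and \cite[Lemma 1]{H05}. That characterization is not a convex condition on
$(M,\lam)$, so the usual rules for building barriers do not apply to it. The closest
barrier in the literature is that of Nesterov and Nemirovskii \cite[Section 5.4]{NN} for
the epigraph of the spectral norm. It has parameter $m+1$, and covers the block-diagonal
slice of $\LOP$. General constructions, such as the universal barrier \cite{NN} or the
recent barrier of Song and Zhang \cite{SZ} for LMIs, come with parameter bounds at least
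of the order of the dimension, which here is $(n+1)(m+1)$. Optimal parameters are known
for homogeneous cones \cite{GT}, for quantum relative entropy cones \cite{FS} and for
three-dimensional power cones \cite{ZFD}, among few others. Our aim is similar to that of
Fawzi and Saunderson \cite{FS}, whose barriers also replace LMIs of quadratic order. Their
proof rests on matrix concavity, which $M^TJ_nM$ lacks. To our knowledge, no barrier with
parameter $O(m)$ was previously known for $\LOP$ or $\SEP$.

In Section \ref{sec:lop} we prove that \eqref{eq:F} is self-concordant. The main tool is a
matrix form of the reversed Cauchy--Schwarz inequality for the Lorentz inner product. In
Section \ref{sec:sep} we compute the conjugate barrier for $\SEP$ and prove that both
barriers are optimal. In Section \ref{sec:opt} we show that the Hessians can be applied
and inverted cheaply, and we give the consequences for robust optimization and for the
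relaxations in \cite{BA}.

\medskip
\noindent{\bf Notation} Rows and columns are indexed from zero, $e_i$ is a coordinate
vector, and $E_{00}=e_0e_0^T$. We write $\ip{A}{B}=\tr(AB^T)$, and $\norm{A}_F$ for the
associated norm. For symmetric $S$, the spread $\spr(S)$ is its largest eigenvalue minus
its smallest. For $\sigma\in\Rbb^{m+1}$, $\Diag(\sigma)$ is the $(n+1)\times(m+1)$ matrix
with diagonal $\sigma$ and zeros elsewhere. A \emph{Lorentz matrix} is a square matrix $U$
with $U^TJ_kU=J_k$ and $U_{00}>0$. These matrices form a group that is closed under
transposition, preserves $L_{k+1}$ and is transitive on the rays in its interior. We always
set $\nu=m+2$.

\section{A barrier for the Lorentz positive cone}\label{sec:lop}

Following \cite{NN}, a \emph{$\nu$-normal barrier} for a proper cone $\mathcal K$ is a
convex $C^3$ function $f$ on $\Int\mathcal K$ that tends to infinity at every boundary
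point and satisfies
\[
f(tM)=f(M)-\nu\log t,\qquad |f'''(M)[H,H,H]|\le 2\big(f''(M)[H,H]\big)^{3/2}
\]
for all $M\in\Int\mathcal K$, all $t>0$ and all $H$. Such a function is a self-concordant
barrier with parameter $\nu$. This section is devoted to the following result.

\begin{theorem}\label{thm:main}
For $n\ge m\ge2$, the function $F$ in \eqref{eq:F} is an $(m+2)$-normal barrier for
$\LOP(n+1,m+1)$.
\end{theorem}

It will be convenient to write
\[
D(M,\lam)=M^TJ_nM-\lam J_m,\qquad \Phi(M,\lam)=-\log\det D(M,\lam)+\frac m2\log\lam .
\]
For Lorentz matrices $U$ and $V$ we have $D(UMV^T,\lam)=VD(M,\lam)V^T$ and $|\det V|=1$.
The maps $M\mapsto UMV^T$ therefore preserve $\Phi$ and $F$, as well as both cones.

We begin with a strict version of the S-lemma characterization and the resulting Lorentz
singular value decomposition. Both are known; see \cite{H05,H11}, and \cite{AK} for
$n=m=3$. We include the proof because it also shows how to compute the decomposition.

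\begin{lemma}\label{lem:svd}
A matrix $M$ is in $\Int\LOP$ if and only if $M_{00}>0$ and $D(M,\lam)\succ0$ for some
$\lam>0$. In this case $M=U\Diag(\sigma)V^T$, where $U$ and $V$ are Lorentz matrices and
$\sigma_0>\sigma_1\ge\cdots\ge\sigma_m\ge0$.
\end{lemma}

\begin{proof}
If $M\in\Int\LOP$, then $y^TMx>0$ for all nonzero $y\in L_{n+1}$ and $x\in L_{m+1}$. Thus
$M_{00}>0$, and $x^TM^TJ_nMx>0$ whenever $x\ne0$ and $x^TJ_mx\ge0$. The strict S-lemma
gives $\lam\ge0$ with $D(M,\lam)\succ0$, and a small increase makes $\lam$ positive.
Conversely, under the stated conditions $M$ maps the connected set
$L_{m+1}\setminus\{0\}$ into $\Int L_{n+1}\cup-\Int L_{n+1}$, and $M_{00}>0$ selects the
first component. The conditions are open, so $M\in\Int\LOP$.

Next diagonalize $D(M,\lam)\succ0$ and $J_m$ simultaneously. After scaling and ordering
the basis vectors we obtain a Lorentz matrix $X$ with
\[
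(MX)^TJ_n(MX)=\diag(\lam_0,-\lam_1,\ldots,-\lam_m),\qquad
\lam_0>\lam>\lam_1\ge\cdots\ge\lam_m .
\]
Choose a Lorentz matrix $U_0$ with $\sqrt{\lam_0}\,U_0e_0=MXe_0$. Then $U_0^{-1}MX$ is
block diagonal, with blocks $\sqrt{\lam_0}$ and $W\in\Rbb^{n\times m}$, where
$W^TW=\diag(\lam_1,\ldots,\lam_m)$. Hence $\lam_j\ge0$, and a QR factorization of $W$
gives the decomposition with $\sigma_j=\sqrt{\lam_j}$ and $V^T=X^{-1}$.
\end{proof}

We call the $\sigma_j$ the Lorentz singular values of $M$. Their squares are the
eigenvalues of $J_mM^TJ_nM$. Setting $\delta_0=\sigma_0^2-\lam$ and
$\delta_j=\lam-\sigma_j^2$ for $j\ge1$, we have
\begin{equation}\label{eq:Phi}
\Phi(M,\lam)=-\sum_{j=0}^m\log\delta_j+\frac m2\log\lam ,
\end{equation}
and the feasible values in \eqref{eq:F} are $\sigma_1^2<\lam<\sigma_0^2$.

\begin{lemma}\label{lem:basic}
For $M\in\Int\LOP$, the function $\Phi(M,\cdot)$ has a unique stationary point $\lam(M)$,
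which is its minimizer. The functions $\lam(\cdot)$ and $F$ are analytic, with
$\lam(tM)=t^2\lam(M)$ and $F(tM)=F(M)-\nu\log t$ for $t>0$. Moreover $F$ tends to infinity
at every boundary point of $\LOP$.
\end{lemma}

\begin{proof}
From \eqref{eq:Phi},
\begin{equation}\label{eq:stationary}
\lam\,\Phi_\lam=\frac{\lam}{\delta_0}-\sum_{j=1}^m\frac{\lam}{\delta_j}+\frac m2 .
\end{equation}
The right side has derivative $\sum_{j=0}^m\sigma_j^2/\delta_j^2>0$ with respect to $\lam$.
It tends to $+\infty$ at the right end of the interval. At the left end it tends to
$-\infty$ if $\sigma_1>0$, and to $-m/2$ if $\sigma_1=0$. So there is a unique stationary
point, it is the minimizer, and $\Phi_{\lam\lam}>0$ there. Analyticity follows from the
implicit function theorem. Homogeneity follows from
$\Phi(tM,t^2\lam)=\Phi(M,\lam)-\nu\log t$.

Suppose that $M^k\to M$ with $F(M^k)$ bounded above. At each $M^k$, with $\lam=\lam(M^k)$,
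\[
e^{-F}=\lam^{-m/2}\det D\le\sigma_0^2\lam^{m/2},\qquad \sqrt\lam<M^k_{00},
\]
where the second inequality holds because $D_{00}>0$. Since $\sigma_0$ stays bounded, a
subsequence of $\lam(M^k)$ converges to some $\bar\lam>0$, and $\det D$ is bounded away
from zero. Thus $D(M,\bar\lam)\succ0$ and $M_{00}>0$, so $M\in\Int\LOP$ by
Lemma \ref{lem:svd}.
\end{proof}

It remains to prove convexity and the bound on the third derivative.

\subsection{Two inequalities}

If $x^TJ_nx>0$, the reversed Cauchy--Schwarz inequality bounds $y^TJ_ny$ above by
$(x^TJ_ny)^2/x^TJ_nx$. Our first lemma is a version for matrices with at least two
columns. Its useful feature is that only the spread of the symmetrized cross term appears.

\begin{lemma}\label{lem:CS}
Let $X,Y\in\Rbb^{(n+1)\times k}$ with $k\ge2$, and suppose that $T=\tr(X^TJ_nX)>0$. Then
\[
\tr(Y^TJ_nY)\le\frac{\spr(S)^2}{4T},\qquad\text{where } S=X^TJ_nY+Y^TJ_nX .
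\]
\end{lemma}

\begin{proof}
We may multiply $X$ and $Y$ on the right by a common orthogonal matrix, and on the left by
a common matrix preserving $J_n$. We may therefore assume first that $X^TJ_nX$ is diagonal
with a positive leading entry, and then that
\[
X=\begin{pmatrix}a&0\\0&\bar X\end{pmatrix},\quad a>0,\qquad
Y=\begin{pmatrix}\eta&c^T\\ d&\bar Y\end{pmatrix}.
\]
Let $g=\norm{\bar X}_F$, so that $a^2=T+g^2$. For $\alpha,\beta,\zeta\ge0$, the ordinary
Cauchy--Schwarz inequality gives $(\alpha+g\beta)^2\le a^2(\alpha^2/T+\beta^2)$, and hence
\begin{equation}\label{eq:scalarCS}
a\zeta\le\alpha+g\beta\quad\Longrightarrow\quad \zeta^2-\beta^2\le\alpha^2/T .
\end{equation}
Now
\[
S=\begin{pmatrix}2a\eta&w^T\\ w&\bar S\end{pmatrix},\qquad
w=ac-\bar X^Td,\qquad \bar S=-\bar X^T\bar Y-\bar Y^T\bar X .
\]
Since $k\ge2$, there is a unit vector $f\in\Rbb^{k-1}$ with $w=\norm{w}f$. Put
$\tau=a\eta-\frac12f^T\bar Sf=a\eta+(\bar Xf)^T\bar Yf$. Then
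\[
a\norm{c}\le\norm{w}+g\norm{d},\qquad a|\eta|\le|\tau|+g\norm{\bar Y}_F .
\]
Applying \eqref{eq:scalarCS} twice,
\[
\tr(Y^TJ_nY)=\big(\norm{c}^2-\norm{d}^2\big)+\big(\eta^2-\norm{\bar Y}_F^2\big)
\le\frac{\norm{w}^2+\tau^2}{T}.
\]
The compression of $S$ to the span of $e_0$ and $(0;f)$ has spread
$2(\norm{w}^2+\tau^2)^{1/2}$, and this is at most $\spr(S)$.
\end{proof}

The second inequality concerns $\nu$ real numbers. It is here that we need $\nu\ge4$.

\begin{lemma}\label{lem:numbers}
Let $m\ge2$ and $\xi=(\xi_0,\ldots,\xi_{m+1})\in\Rbb^\nu$, where
$\xi_1\ge\cdots\ge\xi_{m+1}$ and $\xi_0$ is arbitrary. Define
\[
\kappa=\max\{\norm{\xi},\ \xi_0+\xi_1\},\qquad
T=\sum_{i=0}^{m+1}\Big(\frac\kappa2-\xi_i\Big),\qquad
\Omega=\sum_{i=0}^{m+1}\xi_i^2(3\kappa-2\xi_i)-\kappa^3 .
\]
Let $\Ical=\{2,\ldots,m+1\}$ if $\kappa=\xi_0+\xi_1$, and $\Ical=\{1,\ldots,m+1\}$
otherwise. Then $T>0$, unless $\xi=0$ or else $\nu=4$ and every $\xi_i$ equals $\kappa/2$.
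Moreover,
\begin{equation}\label{eq:numbers}
\Omega\,T\ \ge\ \tfrac32(\xi_i-\xi_j)^2(\kappa-\xi_i-\xi_j)^2\qquad
\text{for all distinct } i,j\in\Ical .
\end{equation}
\end{lemma}

\begin{proof}
We have $T\ge(\nu/2-\sqrt\nu)\norm{\xi}\ge0$, and the conditions for equality give the first
claim. For \eqref{eq:numbers} we may assume that $\xi\ne0$, and by homogeneity that
$\kappa=1$. We will use the identity
\begin{equation}\label{eq:pair}
x^2(3-2x)+y^2(3-2y)=\tfrac12(1-a)^2(2+a)+\tfrac32au^2,\qquad a=1-x-y,\quad u=x-y .
\end{equation}

\emph{Case 1: $\xi_0+\xi_1=1\ge\norm{\xi}$.} Applying \eqref{eq:pair} to $(\xi_0,\xi_1)$,
we find that
\[
\Omega=\sum_{i\ge2}\xi_i^2(3-2\xi_i),\qquad T=\sum_{i\ge2}\big(\tfrac12-\xi_i\big).
\]
Since $\xi_0^2+\xi_1^2\ge\frac12$, we have $\sum_{i\ge2}\xi_i^2\le\frac12$. Therefore
$\xi_i+\xi_j\le1$ for distinct $i,j\ge2$, and in particular $\xi_i\le\frac12$ for $i\ge3$.
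Let $\psi(x)=x(1-x)$. Then $\psi(\xi_i)-\psi(\xi_j)=(\xi_i-\xi_j)(1-\xi_i-\xi_j)$, so
$\psi(\xi_2)\ge\cdots\ge\psi(\xi_{m+1})$. It is therefore enough to prove
\eqref{eq:numbers} for $(i,j)=(2,m+1)$. Let $a\ge0$ and $u$ be as in \eqref{eq:pair} for
this pair. All remaining terms in the two sums above are nonnegative. Hence $T\ge a$ and
$\Omega\ge\frac32au^2$, which gives \eqref{eq:numbers}.

\emph{Case 2: $\norm{\xi}=1$.} Here $\Omega=2-2\sum_l\xi_l^3$ and
$T=\sum_l(\frac12-\xi_l)$. Both expressions are nonnegative for every unit vector with at
least four entries. We prove \eqref{eq:numbers}, with $\kappa=1$, for every such vector and
every pair $i\ne j$.

Neither $\Omega$ nor $T$ increases when the entries other than $\xi_i$ and $\xi_j$ are
replaced by their absolute values. Neither increases when two of these other entries, say
$x,y\ge0$, are replaced by the single entry $z=(x^2+y^2)^{1/2}$. Indeed $x^3+y^3\le z^3$,
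and $x+y\le\sqrt2z\le z+\frac12$. So we may assume that there are exactly four entries.

Let $(a,u)$ be as in \eqref{eq:pair} for the pair $(\xi_i,\xi_j)$, let $(b,v)$ be the same
quantities for the other pair, and put $q=ab$. Then $T=a+b\in[0,4]$, and $\norm{\xi}=1$
gives $u^2+v^2=2T-T^2+2q$. By \eqref{eq:pair},
\[
\Omega=\tfrac12(T-1)^2(T+2)-\tfrac32qT+\tfrac32(au^2+bv^2).
\]
Multiplying by $T$ and using $T(au^2+bv^2)=a^2u^2+b^2v^2+q(u^2+v^2)$, we obtain
\begin{align*}
\Omega\,T&=\tfrac32(a^2u^2+b^2v^2)+3q^2-3qT(T-1)+\tfrac12T(T-1)^2(T+2)\\
&=\tfrac32(a^2u^2+b^2v^2)+3\big(q-\tfrac12T(T-1)\big)^2+\tfrac14T(T-1)^2(4-T)
\ \ge\ \tfrac32a^2u^2 . \qedhere
\end{align*}
\end{proof}

\subsection{Self-concordance}

Fix $M\in\Int\LOP$ and a direction $H$, and write $\lam=\lam(M)$ and $D=D(M,\lam)$. We
split off the part of $H$ that changes the multiplier by setting
\[
\theta=\frac{\lam'(M)[H]}{2\lam},\qquad K=H-\theta M .
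\]
Homogeneity gives $\lam'(M)[M]=2\lam$, so $\lam'(M)[K]=0$. Let $X=MD^{-1/2}$ and
$Y=KD^{-1/2}$, and define the symmetric matrices of order $m+1$
\[
G=X^TJ_nX,\qquad A=X^TJ_nY+Y^TJ_nX,\qquad N=Y^TJ_nY,\qquad \Delta=\theta I+A .
\]

\begin{lemma}\label{lem:derivatives}
We have $F''(M)[H,H]=p_2$ and $F'''(M)[H,H,H]=-2p_3$, where
\begin{equation}\label{eq:p}
p_2=\theta^2+\tr\Delta^2-2\tr N,\qquad
p_3=\theta^3+\tr\Delta^3-3\tr\big((\theta I+\Delta)N\big).
\end{equation}
In addition,
\begin{equation}\label{eq:traces}
\tr G=\nu/2,\qquad \tr(GA)=\tr A .
\end{equation}
\end{lemma}

\begin{proof}
By the choice of $\theta$, the number $\lam(1+\theta s)^2$ differs from $\lam(M+sH)$ by
$O(s^2)$. Because $\lam(M+sH)$ is a stationary point of $\Phi(M+sH,\cdot)$, it follows that
\[
F(M+sH)=\Phi\big(M+sH,\ \lam(1+\theta s)^2\big)+O(s^4).
\]
Since $M+sH=(1+\theta s)M+sK$,
\[
D\big(M+sH,\ \lam(1+\theta s)^2\big)
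=(1+\theta s)\,D^{1/2}\Big(I+s\Delta+\frac{s^2}{1+\theta s}N\Big)D^{1/2}.
\]
The factor $1+\theta s$ contributes $-(m+1)\log(1+\theta s)$ to $\Phi$, and the term
$\frac m2\log\lam$ contributes $m\log(1+\theta s)$. Therefore
\begin{align*}
F(M+sH)-F(M)&=-\log(1+\theta s)-\log\det\big(I+s\Delta+s^2N-s^3\theta N\big)+O(s^4)\\
&=-(\theta+\tr\Delta)s+\tfrac12p_2s^2-\tfrac13p_3s^3+O(s^4),
\end{align*}
where we used
$-\log\det(I+E)=-\tr E+\frac12\tr E^2-\frac13\tr E^3+O(\norm{E}_F^4)$. This proves
\eqref{eq:p}.

The stationarity condition $\Phi_\lam=0$ can be written
\begin{equation}\label{eq:stationary2}
\lam\tr(D^{-1}J_m)=-m/2 .
\end{equation}
Since $G=I+\lam D^{-1/2}J_mD^{-1/2}$, we get $\tr G=m+1-m/2=\nu/2$. Equation
\eqref{eq:stationary2} holds throughout $\Int\LOP$, so we may differentiate it in the
direction $K$. In that direction $\lam$ has derivative zero, and $D$ has derivative
$D^{1/2}AD^{1/2}$. The result is $\tr(A(G-I))=0$.
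\end{proof}

If the terms with $N$ were absent from \eqref{eq:p}, then $p_2$ and $p_3$ would be power
sums of $\nu$ real numbers, as they are for $-\log\det$ in order $\nu$. The difficulty is
that $N$ can have a positive eigenvalue. The identities \eqref{eq:traces} allow us to
control its effect with Lemma \ref{lem:CS}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:basic} and \ref{lem:derivatives}, and because $H$ can be replaced by
$-H$, it suffices to show that $p_2\ge0$ and $p_3\le p_2^{3/2}$.

Lemma \ref{lem:CS} applied to $X$ and $Y$, together with \eqref{eq:traces}, gives
\[
\tr N\le\frac{\spr(A)^2}{2\nu}=\frac{\spr(\Delta)^2}{2\nu}\le\frac{\tr\Delta^2}{\nu}.
\]
Hence $p_2\ge\theta^2+(1-2/\nu)\tr\Delta^2\ge0$, and $F$ is convex.

Next let $\xi_0=\theta$, and let $\xi_1\ge\cdots\ge\xi_{m+1}$ be the eigenvalues of $\Delta$,
with orthonormal eigenvectors $v_1,\ldots,v_{m+1}$. Define $\kappa$, $T$, $\Omega$ and
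$\Ical$ as in Lemma \ref{lem:numbers}, and set
\[
B=(\kappa-\theta)I-\Delta=(\kappa-2\theta)I-A .
\]
Then $B\succeq0$, because $\kappa\ge\xi_0+\xi_1$. From \eqref{eq:p} and \eqref{eq:traces},
\begin{gather}
3\kappa p_2-2p_3-\kappa^3=\Omega-6\tr(BN),\label{eq:key}\\
\tr(BG)=(\kappa-2\theta)\frac\nu2-\tr A=\frac{\nu\kappa}2-\theta-\tr\Delta=T .\label{eq:BG}
\end{gather}
We claim that $6\tr(BN)\le\Omega$. In the two cases of Lemma \ref{lem:numbers} with $T=0$,
we have $B=0$ and $\Omega=\kappa^3\ge0$, so the claim holds.

Suppose then that $T>0$. Let $P$ be the matrix with columns
$(\kappa-\theta-\xi_i)^{1/2}v_i$, $i\in\Ical$. It has at least $m\ge2$ columns. Also
$PP^T=B$, since the index 1 is omitted only when $\kappa-\theta-\xi_1=0$. We apply
Lemma \ref{lem:CS} to $XP$ and $YP$. By \eqref{eq:BG} we have $\tr(P^TGP)=T$, and so
\[
\tr(BN)=\tr(P^TNP)\le\frac{\spr(P^TAP)^2}{4T}.
\]
The matrix $P^TAP$ is diagonal, with entries
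\[
(\kappa-\theta-\xi_i)(\xi_i-\theta)=\xi_i(\kappa-\xi_i)-\theta(\kappa-\theta),\qquad i\in\Ical .
\]
Its spread is therefore $|(\xi_i-\xi_j)(\kappa-\xi_i-\xi_j)|$ for some distinct
$i,j\in\Ical$. By \eqref{eq:numbers}, $\spr(P^TAP)^2\le\frac23\Omega T$, which proves the
claim.

Finally, \eqref{eq:key} and the claim give
\[
2p_3\le3\kappa p_2-\kappa^3
=2p_2^{3/2}-\big(\sqrt{p_2}-\kappa\big)^2\big(2\sqrt{p_2}+\kappa\big)\le2p_2^{3/2}. \qedhere
\]
\end{proof}

\section{The Lorentz separable cone and optimality}\label{sec:sep}

In this section we first obtain a barrier for $\SEP$ by conjugation, and then show that the
parameter $m+2$ cannot be improved for either cone.

\subsection{The conjugate barrier}

\begin{proposition}\label{prop:conjugate}{\rm\cite[Sections 2.3 and 2.4]{NN}.}
Let $f$ be a $\nu$-normal barrier for a proper cone $\mathcal K$. Then $f''$ is positive
definite, $-\nabla f$ maps $\Int\mathcal K$ onto $\Int\mathcal K^*$, and
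$f_*(Z)=\sup_M\{-\ip{Z}{M}-f(M)\}$ is a $\nu$-normal barrier for $\mathcal K^*$. If
$Z=-\nabla f(M)$, then
\[
f_*(Z)=-\nu-f(M),\qquad \nabla f_*(Z)=-M,\qquad f_*''(Z)=f''(M)^{-1}.
\]
\end{proposition}

Evaluating a conjugate barrier generally means solving an optimization problem in the full
dimension. In our case it reduces to one scalar equation, as is known to happen for the
spectral norm cone \cite{KAV}. The membership criterion in the next theorem is a known
consequence of the Lorentz singular value decomposition (see \cite{AK} for $n=m=3$), and
falls out of the same calculation.

\begin{theorem}\label{thm:dual}
A matrix $Z$ is in $\Int\SEP$ if and only if $Z\in\Int\LOP$ and its Lorentz singular values
satisfy $z_0>z_1+\cdots+z_m$. For such $Z$ there is a unique $\omega>0$ with
\begin{equation}\label{eq:omega}
\rho_0=\omega+\rho_1+\cdots+\rho_m,\qquad\text{where }\rho_j=\sqrt{z_j^2+\omega^2},
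\end{equation}
and the conjugate of $F$ is
\begin{equation}\label{eq:Fstar}
F_*(Z)=-\log\omega-\log(\rho_0-\omega)-\sum_{j=1}^m\log(\rho_j+\omega)+(m+1)\log2-\nu .
\end{equation}
In particular, \eqref{eq:Fstar} is an $(m+2)$-normal barrier for $\SEP(n+1,m+1)$.
\end{theorem}

\begin{proof}
Since $\Int\SEP\subset\Int\LOP$, Lemma \ref{lem:svd} and invariance allow us to assume that
$Z=\Diag(z)$. If $Z\in\Int\SEP$, then its inner product with
$\Diag(1,-1,\ldots,-1)\in\LOP$ is positive, so $z_0>z_1+\cdots+z_m$.

Conversely, assume this inequality. The function $\rho_0-\omega-\sum_{j\ge1}\rho_j$ of
$\omega\ge0$ is positive at zero and decreases strictly to $-\infty$. So \eqref{eq:omega}
has a unique solution. Put
\begin{equation}\label{eq:inverse}
\lam=\frac1{\omega^2},\qquad \sigma_0=\frac{z_0}{\omega(\rho_0-\omega)},\qquad
\sigma_j=\frac{z_j}{\omega(\rho_j+\omega)}\quad(j\ge1),
\end{equation}
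and let $M=\Diag(\sigma_0,-\sigma_1,\ldots,-\sigma_m)$. Using
$z_j^2=(\rho_j-\omega)(\rho_j+\omega)$, we find that $D(M,\lam)=\diag(\delta)$ with
\[
\delta_0=\frac{2}{\omega(\rho_0-\omega)}>0,\qquad
\delta_j=\frac{2}{\omega(\rho_j+\omega)}>0\quad(j\ge1).
\]
Thus $M\in\Int\LOP$. The right side of \eqref{eq:stationary}, multiplied by $2\omega$, equals
$\rho_0-\omega-\sum_{j\ge1}\rho_j=0$, so $\lam=\lam(M)$. Because $\Phi_\lam=0$,
\begin{equation}\label{eq:gradient}
-\nabla F(M)=2J_nM\,D(M,\lam(M))^{-1},
\end{equation}
and for our $M$ this is the diagonal matrix with entries $2\sigma_j/\delta_j=z_j$.
Proposition \ref{prop:conjugate} now gives $Z\in\Int\SEP$ and $F_*(Z)=-\nu-F(M)$.
Substituting $\lam$ and $\delta$ into \eqref{eq:Phi} yields \eqref{eq:Fstar}.
\end{proof}

\subsection{Optimality of the parameter}

We use the following standard lower bound, stated for cones. It applies to all
self-concordant barriers, whether or not they are logarithmically homogeneous.

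\begin{proposition}\label{prop:lower}{\rm\cite[Theorem 4.3.1]{N04}.}
Let $\mathcal K$ be a proper cone, $\bar w\in\Int\mathcal K$, and
$d_1,\ldots,d_k\in\mathcal K$. Suppose that $\bar w-\sum_jd_j\in\mathcal K$, and that
$\bar w-b_jd_j\notin\Int\mathcal K$ for numbers $b_j>0$. Then every self-concordant barrier
for $\mathcal K$ has parameter at least $\sum_j1/b_j$.
\end{proposition}

\begin{theorem}\label{thm:optimal}
Every self-concordant barrier for $\LOP(n+1,m+1)$ or $\SEP(n+1,m+1)$ has parameter at least
$m+2$. The barriers $F$ and $F_*$ are therefore optimal.
\end{theorem}

\begin{proof}
Identify a matrix $M$ with the function $M(x,y)=(1;y)^TM(1;x)$ on $\Rbb^m\times\Rbb^n$. Then
$M\in\LOP$ exactly when this function is nonnegative for $\norm{x}\le1$, $\norm{y}\le1$. Let
$\hat y$ consist of the first $m$ entries of $y$. Choose affinely independent unit vectors
$u_1,\ldots,u_{m+1}\in\Rbb^m$. Let $\ell_j$ be the affine function equal to one at $u_j$ and
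zero at the other $u_i$, and let $a_j$ be its gradient. Define
\[
M_\nu(x,y)=1-x^T\hat y,\qquad
M_j(x,y)=\ell_j(x)\ell_j(\hat y)+\tfrac12\norm{a_j}^2(1-x^T\hat y),\quad j=1,\ldots,m+1 .
\]
All of these matrices are in $\LOP$, because on the unit balls
\[
\ell_j(x)\ell_j(\hat y)\ge-\tfrac14\big(\ell_j(x)-\ell_j(\hat y)\big)^2
\ge-\tfrac14\norm{a_j}^2\norm{x-\hat y}^2\ge-\tfrac12\norm{a_j}^2(1-x^T\hat y).
\]
Let $Z_i=(1;u_i;0)(1;u_i)^T\in\SEP$ for $i\le m+1$, and let $Z_\nu=E_{00}$, which is interior
to both cones. Then $\ip{Z_i}{M_i}=1$ for all $i$, and $\ip{Z_i}{M_j}=0$ whenever $i\le m+1$
and $j\ne i$.

For $\LOP$, take $d_j=\eps M_j$ for $j\le m+1$, $d_\nu=M_\nu$, and
$\bar w=\sum_jd_j+\eps^2E_{00}$. With $b_j=\ip{Z_j}{\bar w}/\ip{Z_j}{d_j}$, the matrix
$\bar w-b_jd_j$ is orthogonal to $Z_j$, so it is not in $\Int\LOP$.

For $\SEP$, take $d_j=Z_j$ for $j\le m+1$, $d_\nu=\eps Z_\nu$, and $\bar w=\sum_jd_j$. With
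$b_j=\ip{\bar w}{M_j}/\ip{d_j}{M_j}$, the matrix $\bar w-b_jd_j$ is orthogonal to $M_j$, so
it is not in $\Int\SEP$.

In both cases $b_j=1+O(\eps)$ for $j=1,\ldots,\nu$. The result follows from Proposition
\ref{prop:lower} by letting $\eps\downarrow0$.
\end{proof}

Note that a cone represented by an LMI of order $k$, with any number of auxiliary
variables, has dimension at most $k(k+1)/2$ if it is pointed. Unless $n=m=2$, this already
forces $k>m+2$ for $\LOP$ and $\SEP$. Theorem \ref{thm:main} therefore cannot be explained
by a semidefinite representation of order $m+2$.

\section{Optimization over the two cones}\label{sec:opt}

We now consider the cost of using $F$ and $F_*$. Given a barrier with parameter $\vartheta$
and a starting point near the central path, a path-following method reduces the optimality
gap by a factor $\eps$ in $O(\sqrt\vartheta\log(1/\eps))$ Newton steps \cite{NN,N04}. All
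iteration bounds below have this meaning. We count arithmetic operations in the usual way
for dense linear algebra. In particular, we charge $O(m^3)$ for an eigenvalue problem of
order $m+1$, and for solving a monotone scalar equation with $O(m)$ terms, to working
precision.

\subsection{Evaluating the barriers}

\begin{lemma}\label{lem:cost}
For each of $F$ and $F_*$, the following require $O(nm^2)$ operations: testing whether a
point is in the domain, computing the value and gradient, and applying the Hessian or its
inverse to a given matrix.
\end{lemma}

\begin{proof}
Form $M^TJ_nM$ and compute the eigenvalues of $J_mM^TJ_nM$. By Lemma \ref{lem:svd},
$M\in\Int\LOP$ exactly when these are real and nonnegative, $M_{00}>0$, and
$D(M,\lam)\succ0$ at the midpoint $\lam$ of the two largest. The proof of that lemma then
produces $V$ and $\sigma$. It produces $U$ as the product of a hyperbolic rotation, which
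differs from the identity by a matrix of rank at most two, and $O(m)$ Householder
reflections. So the map $H\mapsto UHV^T$, its inverse and their adjoints each cost
$O(nm^2)$. The value and gradient of $F$ come from \eqref{eq:Phi}, \eqref{eq:stationary} and
\eqref{eq:gradient}.

By invariance it remains to consider the Hessian at $M=\Diag(\sigma)$. With
$\dot D=M^TJ_nH+H^TJ_nM$, we have
\[
\Phi_{MM}[H,H]=\tr\big((D^{-1}\dot D)^2\big)-2\tr\big(D^{-1}H^TJ_nH\big),\qquad
\Phi_{M\lam}[H]=-2\sum_{j=0}^m\frac{\sigma_jH_{jj}}{\delta_j^2},
\]
and $\gamma=\Phi_{\lam\lam}=\lam^{-1}\sum_{j=0}^m\sigma_j^2/\delta_j^2$ at $\lam=\lam(M)$.
Since $F''(M)[H,H]=\Phi_{MM}[H,H]-\Phi_{M\lam}[H]^2/\gamma$,
\begin{align*}
F''(M)[H,H]={}&\sum_{0\le i<j\le m}\frac{2}{\delta_i\delta_j}
\big(\lam H_{ij}^2\pm2\sigma_i\sigma_jH_{ij}H_{ji}+\lam H_{ji}^2\big)
+\sum_{i>m}\sum_{j=0}^m\frac{2H_{ij}^2}{\delta_j}\\
&+\sum_{j=0}^m\frac{2(\sigma_j^2+\lam)}{\delta_j^2}H_{jj}^2
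-\frac4\gamma\Big(\sum_{j=0}^m\frac{\sigma_jH_{jj}}{\delta_j^2}\Big)^2,
\end{align*}
where the sign is minus if $i=0$ and plus otherwise. The Hessian thus consists of blocks of
order one and two, and one block that is diagonal minus rank one. It can be applied or
inverted in $O(nm)$ operations. The statements for $F_*$ follow from Theorem
\ref{thm:dual}, the formulas \eqref{eq:inverse} and Proposition \ref{prop:conjugate}.
\end{proof}

These are the operations used by interior-point methods for nonsymmetric cones
\cite{CKV,N12}, including the methods that need both a barrier and its conjugate.

\begin{corollary}\label{cor:conic}
Let $\mathcal K$ be $\LOP$ or $\SEP$, and let $A_1,\ldots,A_k$ be linearly independent.
Suppose that the problem $\max\{b^Tw: C-\sum_{i=1}^kw_iA_i\in\mathcal K\}$ and its conic dual
are strictly feasible. Then the problem can be solved in $O(\sqrt m\log(1/\eps))$ Newton
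steps, each requiring $O(knm^2+k^2nm+k^3)$ operations.
\end{corollary}

\begin{proof}
A Newton step applies the Hessian to each $A_i$, computes $O(k^2)$ inner products, and
solves a linear system of order $k$.
\end{proof}

For $n=m$ these are the usual bounds for a dense semidefinite program of order $n$. As an
example, let $a_0(w),\ldots,a_r(w)\in\Rbb^{p+1}$ be arbitrary affine functions of $w$, with
$p,r\ge2$, and consider the robust constraint
\[
a_0(w)+\sum_{j=1}^r\zeta_ja_j(w)\in L_{p+1}\qquad\forall\,\norm{\zeta}\le1 .
\]
It says that the matrix with columns $a_j(w)$ is in $\LOP(p+1,r+1)$. It can therefore be
imposed exactly, with no auxiliary variables, while adding only $\min(p,r)+2$ to the barrier
parameter.

\subsection{Nonconvex quadratic problems}

Consider a quadratic problem in $x$ that has constraints $\Gamma_i(1;x)\in L_{r_i+1}$, with
$r_i\ge2$. The Shor relaxation replaces $(1;x)(1;x)^T$ by a matrix $W\succeq0$ with
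$W_{00}=1$. Each of the strengthened relaxations in \cite[Section 4]{BA} adds constraints of
the form
\begin{equation}\label{eq:product}
\Gamma_iW\Gamma_j^T\in\SEP(r_i+1,r_j+1).
\end{equation}
By Theorem \ref{thm:dual}, such a constraint needs no new variables and adds
$\min(r_i,r_j)+2$ to the barrier parameter. For the location problem in \cite{BA}, for
instance, a barrier with parameter 5 replaces each auxiliary matrix of order 9 together with
its equations.

The saving is greatest when the cones are large. TTRS minimizes a quadratic function of
$x\in\Rbb^n$ subject to $\norm{x}\le1$ and $\norm{Ax+b}\le1$. Its strengthened relaxation
minimizes a linear function of $W$ subject to
\begin{equation}\label{eq:ttrs}
W\succeq0,\quad W_{00}=1,\quad \ip{J_n}{W}\ge0,\quad \ip{\Gamma^TJ_n\Gamma}{W}\ge0,\quad
\Gamma W\in\SEP(n+1,n+1),
\end{equation}
where $\Gamma=\left(\begin{smallmatrix}1&0\\ b&A\end{smallmatrix}\right)$.

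\begin{corollary}\label{cor:ttrs}
Suppose that $n\ge2$ and that the two ellipsoids have a common interior point. Then
\[
-\log\det W-\log\ip{J_n}{W}-\log\ip{\Gamma^TJ_n\Gamma}{W}+F_*(\Gamma W)
\]
is a self-concordant barrier with parameter $2n+5$ for the set \eqref{eq:ttrs}. The
relaxation can be solved in $O(\sqrt n\log(1/\eps))$ Newton steps of $O(n^6)$ operations each.
\end{corollary}

\begin{proof}
Let $\bar x$ be a common interior point, and let $\bar W=(1;\bar x)(1;\bar x)^T$. Then
$\Gamma\bar W$ is a positive multiple of $UE_{00}V^T$ for some Lorentz matrices $U$ and $V$,
so it is in $\Int\SEP$. Hence $\bar W+t(I-E_{00})$ is strictly feasible for small $t>0$. The
feasible set is bounded, because $\tr W\le2$ on it. The parameters of the four terms add up
to $(n+1)+1+1+(n+2)$. There are $O(n^2)$ variables, so by Lemma \ref{lem:cost} the Newton
system can be formed and solved in $O(n^6)$ operations.
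\end{proof}

With Hildebrand's LMI, the same relaxation has a semidefinite variable of order $n^2$ and
$\Theta(n^4)$ equations. The corresponding dense bounds are $O(n\log(1/\eps))$ Newton steps of
$O(n^{12})$ operations each. The proof of Corollary \ref{cor:ttrs} also applies to the
relaxation in \cite[Section 4.1]{BA} for a quadratic objective over a product of ellipsoids in
$\Rbb^m$ and $\Rbb^n$. There the parameter is $(n+m+1)+2+(m+2)=n+2m+5$.

\section{Conclusion}

We have determined the optimal barrier parameter of the Lorentz positive and separable cones,
and have given explicit barriers that attain it. In the standard complexity bounds for
interior-point methods, the exact product of two second-order cone constraints in $\Rbb^{n+1}$
now costs no more than one semidefinite constraint of order $O(n)$. These are worst-case
bounds, and we have not carried out computational tests. The constraint generation in
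\cite{BA} is often much faster than the full LMI, and a comparison with an implementation of
$F$ and $F_*$ in a nonsymmetric conic solver is a natural next step.

\end{document}
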